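\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\oM}{\overline{M}}
\newcommand{\oR}{\overline{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{The Composite Rate of Hierarchical Coded Caching with Unrestricted Codes: Tight Converses in Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files broadcasts at rate $R_1$ to $K_1$ mirrors, and each mirror broadcasts at rate $R_2$ to $K_2$ users. Pandey, Rajput and Rajan proposed to judge such a network by its composite rate $R_1+K_1R_2$ at a given global memory $\oM$. We prove tight lower bounds in three regimes, allowing arbitrary nonlinear placement and delivery. Write $K=K_1K_2$ and $t=\oM/N$.

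First, suppose that $\oM\gg\max\{N,K\}$, that $t\ll K_1$, and that the mirrors hold a vanishing share of the memory. If $R_2\le(1+o(1))K_2$, then $R_1\ge(1-o(1))K/t$. Under these conditions, this closes the factor-of-two gap left by earlier converses.

Second, fix $K_2$ and $\mu\in(1-1/K_2,1)$, and let $K_1,N\to\infty$ with $\oM=\mu KN$. Then the optimal composite rate is $K_1(1-\mu)+\frac{1-\mu}{1-K_2(1-\mu)}+o(1)$.

Third, for one user per mirror and $N\ge K$, we find the optimal composite rate exactly whenever $\sqrt{3K}\le t\le K$.
\end{abstract}

\section{Introduction and Background}

The MN (Maddah-Ali, Niesen) scheme \cite{mn} serves any number of users over a shared link at rate at most $N/M$, where $N$ is the number of files and $M$ is the cache size. For distinct demands, it is optimal among schemes with uncoded placement \cite{wtp,yma1}. For unrestricted codes, the YMA (Yu, Maddah-Ali, Avestimehr) converse \cite{yma2} leaves a gap of about a factor of two. Two-layer networks inherit this gap.

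Pandey, Rajput and Rajan \cite{prr} introduced two measures for two-layer networks. The composite rate is the traffic summed over all links, and the global memory is the storage summed over all nodes. They gave a scheme with coded placement, called the PRR scheme below, and compared it with earlier schemes. They left open how small the composite rate can be.

We show that counting the traffic of the second layer makes sharp converses possible. Suppose that a mirror with no cache sends its users little more than they are missing. Its message is a function of the server's broadcast. It is also nearly a function of those users' caches and requested files. A general single-layer code need not supply a random variable with both properties. We use this variable in place of any assumption of linearity or uncoded placement.

\subsection{System model}

The library $W=(W_1,\dots,W_N)$ consists of independent uniform files of $F$ bits. Mirror $i\in[K_1]$ serves a set $S_i$ of $K_2$ users. These sets partition $[K]$, where $K=K_1K_2$.
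\begin{enumerate}[label=(\alph*)]
\item \emph{Placement phase:} Mirror $i$ stores $\Lambda_i$, of at most $M_1F$ bits. User $k$ stores $Z_k$, of at most $M_2F$ bits. Both are arbitrary functions of $W$.
\item \emph{Delivery phase:} A demand $d\in[N]^K$ is announced to all nodes. The server broadcasts a function $X_d$ of $W$, of at most $R_1F$ bits. Mirror $i$ broadcasts a function $Y_{i,d}$ of $(X_d,\Lambda_i)$, of at most $R_2F$ bits. User $k\in S_i$ decodes $W_{d_k}$ from $(Y_{i,d},Z_k)$.
\end{enumerate}
The error probability must vanish for every $d$ as $F\to\infty$. The \emph{achievable} tuples $(M_1,M_2,R_1,R_2)$ form the closure of the set of tuples for which this is possible.

The global memory is $K_1M_1+KM_2$, and the composite rate is $\oR=R_1+K_1R_2$. Let $\oR^*(\oM)$ be the least composite rate with global memory at most $\oM$. Let $\oR_0^*(\oM)$ be the same minimum under the constraint $M_1=0$. Throughout,
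\[
t=\oM/N,\qquad \mu=t/K\in[0,1].
\]

\subsection{Prior Work}

The network was introduced by Karamchandani, Niesen, Maddah-Ali and Diggavi (KNMD) \cite{knmd}. For $N\ge K$, they found its rate region up to constant multiplicative and additive gaps. Kong, Wu and Cheng \cite{kwc} attained the least server rate under uncoded placement at certain memory points. Liu, Zhang and Xie treated one mirror with two users, as described in \cite[Sec.~V]{prr}. The PRR scheme stores the coded caches of the CFL (Chen, Fan, Letaief) scheme \cite{cfl} at the mirrors. Coded placements for large memories were given in \cite{prr2}.

For a single layer, \cite{yma2} improved earlier converses such as \cite{gr} to a factor of $2.00884$. It also proved that the MN scheme is optimal as $N\to\infty$ when $t\le1$ or $t\ge\lceil(K-3)/2\rceil$. Further exact results restrict the code, for example to linear codes with three users and three files \cite{cx}, or to row-wise placements \cite{tun}. Limits on what a receiver may read have been studied for index codes \cite{ldic}. Our constraint on $R_2$ is related, but lets the mirror compute any function of the whole broadcast.

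\subsection{Our Contributions}

The schemes that we use are standard. The contribution is the following converses, all valid for nonlinear codes.
\begin{itemize}
\item We find the asymptotically optimal server rate when $\max\{N,K\}\ll\oM\ll K_1N$, the mirrors hold a vanishing share of the memory, and $R_2\le(1+o(1))K_2$ (Theorem~\ref{t:small}).
\item For fixed $K_2$, we find the asymptotically optimal server rate when $K_1,N\to\infty$, $M_1/N\to0$, $M_2/N$ tends to a limit in $(1-1/K_2,1)$, and $R_2$ tends to its minimum (Theorem~\ref{t:large}).
\item For fixed $K_2$, we deduce $\oR^*$ with no assumption on how the memory is divided (Theorem~\ref{t:comp}). The error is $o(K/t)$ when $\sqrt K\ll t\ll K^{2/3}$ and $\oM\gg K$. It is $o(1)$ when $\mu\in(1-1/K_2,1)$ is fixed and $K_1,N\to\infty$.
\item For $K_2=1$, we find $\oR^*$ exactly when $N\ge K$ and $t\ge\sqrt{3K}$ (Theorem~\ref{t:exact}), and when $N\le K$ and $\oM\le1$ (Theorem~\ref{t:prr}).
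\end{itemize}

\subsection{Organization}

Section~\ref{s:main} describes two schemes and states the results for general $K_2$. Section~\ref{s:cmp} compares them with known bounds. Sections~\ref{s:one} and~\ref{s:prr} treat one user per mirror, and Section~\ref{s:end} concludes. The proofs for Section~\ref{s:main} are in Appendix A.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $W_{>a}=(W_{a+1},\dots,W_N)$. The function $r_n$ on $[0,n]$ is the piecewise linear interpolation of the values $r_n(s)=(n-s)/(s+1)$ at the integers.

Entropies are measured in units of $F$ bits unless another unit is stated. For a fixed network, Fano's inequality makes $H(W_{d_k}\mid Y_{i,d},Z_k)$ arbitrarily small for large $F$. Each proof uses this a number of times that does not depend on $F$, so we omit these terms.

\section{Optimal Rates for the Hierarchical Network}\label{s:main}

\subsection{Two schemes with uncoded placement}

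Both schemes have $M_1=0$. We describe them for integer parameters and use memory sharing otherwise.

\noindent\textbf{Scheme A.} Run the MN scheme with parameter $t$ over all $K$ users. Each mirror forwards the coded messages that involve one of its users, as in \cite{knmd}. Then
\begin{equation}\label{e:A1}
R_1=r_K(t)\le K/t .
\end{equation}
For integer $t$,
\[
R_2=\sum_{\ell=1}^{K_2}\frac{\binom{K-\ell}{t}}{\binom Kt}\le\sum_{\ell=1}^{K_2}\Big(1-\frac tK\Big)^{\ell}\le K_2 .
\]
Since $(1-x)^\ell\le1-\ell x+\binom\ell2x^2$ on $[0,1]$, for every real $t$ we have
\begin{equation}\label{e:A2}
K_1R_2\le K-\frac{K_2+1}{2}\,t+\frac{(K_2^2-1)(t+1)^2}{6K}.
\end{equation}

\noindent\textbf{Scheme B.} This combines an MN scheme across the mirrors with an MN scheme within each set $S_i$. Let $\mu\ge1-1/K_2$ and $s=K_1(1-K_2(1-\mu))$.

\emph{Placement phase:} Split file $f$ into equal pieces $W_{f,T,\ell}$, where $T\subseteq[K_1]$, $|T|=s$ and $\ell\in[K_2]$. The $\ell$th user of mirror $i$ stores everything except the pieces $W_{f,T,\ell}$ with $i\notin T$. Thus $M_2=\mu N$.

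\emph{Delivery phase:} Let $d(i,\ell)$ be that user's request. For each $S\subseteq[K_1]$ of size $s+1$, the server sends
\[
\bigoplus_{i\in S}\ \bigoplus_{\ell\in[K_2]}W_{d(i,\ell),\,S\setminus\{i\},\,\ell},
\]
and the mirrors in $S$ forward it. Each user of these mirrors stores every term but its own, so it obtains all its missing pieces. The rates are
\begin{equation}\label{e:B}
R_1=r_{K_1}(s)/K_2,\qquad R_2=1-\mu .
\end{equation}

\subsection{Server rate}

A mirror that sends its users their files uncoded has $R_2\le K_2$. The first theorem assumes only that the second layer is asymptotically no worse than this. It allows $K_2$ to grow, and it covers both $N\le K$ and $N>K$.

\begin{thm}\label{t:small}
Consider a sequence of networks and achievable tuples, with global memory at most $\oM=tN$, such that
\[
\frac{\oM}{\max\{N,K\}}\to\infty,\qquad \frac t{K_1}\to0,\qquad \frac{K_1M_1}{\oM}\to0 .
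\]
If $R_2\le(1+o(1))K_2$, then
\[
R_1\ge(1-o(1))\,K/t .
\]
Scheme A attains this bound.
\end{thm}

The cut-set bound for one user gives $R_2\ge1-M_2/N$. The second theorem finds the server rate needed to approach it.

\begin{thm}\label{t:large}
Fix $K_2$ and $\mu\in(1-1/K_2,1)$. Consider achievable tuples with $K_1,N\to\infty$, $M_1/N\to0$, $M_2/N\to\mu$ and $R_2\to1-\mu$. Then
\[
\liminf R_1\ge\frac{1-\mu}{1-K_2(1-\mu)} .
\]
Scheme B attains this bound.
\end{thm}

\subsection{Composite rate}

In the following ranges, a nearly optimal composite rate forces the hypotheses of one of the two theorems.

\begin{thm}\label{t:comp}
Fix $K_2$ and let $K_1\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\oM/\max\{N,K\}\to\infty$ and $t=o(K^{2/3})$, then
\[
\oR_0^*(\oM)=K-\frac{K_2+1}{2}\,t+(1+o(1))\frac Kt .
\]
If also $t/\sqrt K\to\infty$, the same formula holds for $\oR^*(\oM)$.
\item If $N\to\infty$ and $\mu\in(1-1/K_2,1)$ is fixed, then
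\[
\oR^*(\mu KN)=K_1(1-\mu)+\frac{1-\mu}{1-K_2(1-\mu)}+o(1).
\]
\end{enumerate}
\end{thm}

Theorems~\ref{t:small}--\ref{t:comp} are proved in Appendix A.

\begin{example}
Let $K_2=2$, $\mu=3/4$ and $K_1,N\to\infty$. Then $\oR^*=K_1/4+1/2+o(1)$. Scheme A shows that the server rate can be as low as $1/3$ in the limit. However, every scheme with this global memory and $R_2\to1/4$ has $\liminf R_1\ge1/2$.
\end{example}

\begin{note}\label{n:barrier}
The condition $t/\sqrt K\to\infty$ in part (a) cannot be dropped without settling the single-layer problem. Let $K_2=1$, and let $R_{\rm sl}$ be the optimal single-layer rate for $K$ users with caches of size $\oM/K$. Merging each mirror with its user gives $\oR^*\ge R_{\rm sl}+K-t$. Placing all memory at the mirrors gives $\oR^*\le R_{\rm sl}+K$. For $t=o(\sqrt K)$, these bounds differ by $o(K/t)$. In that range, the formula in part (a) holds for $\oR^*$ if and only if $R_{\rm sl}=(1+o(1))K/t$.
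\end{note}

\section{Comparison with the state-of-the-art}\label{s:cmp}

\subsection{Comparison with the YMA bound \cite{yma2}}

Take $M_1=0$ in Theorem~\ref{t:small}. Applied to the server link, \cite[Theorem 1]{yma2} guarantees only about $K/(2t)$. The bound $(1-o(1))K/t$ follows from \cite{wtp,yma1} if the placement is uncoded. Theorem~\ref{t:small} replaces that assumption on the code by a condition on the load of the second layer. So in this regime, a code that beats the MN server rate by a constant factor must have $R_2$ larger than $K_2$ by a constant factor.

\subsection{Comparison with the KNMD bound \cite{knmd}}

The KNMD theorem shows that both layers can be near their minimum rates at once, up to constant gaps. Its authors conjectured that this holds only approximately. Theorem~\ref{t:large} gives the exact asymptotic tension in its range. With no condition on $R_2$, Scheme A has $R_1\to(1-\mu)/\mu$. Requiring $R_2\to1-\mu$ multiplies this rate by $\mu/(1-K_2(1-\mu))$. For $K_2\ge2$, this factor is unbounded as $\mu$ decreases to $1-1/K_2$.

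\section{The case of one user per mirror}\label{s:one}

For $K_2=1$, a shorter argument gives exact results for finite networks.

\begin{thm}\label{t:exact}
Let $K_2=1$ and $N\ge K$. Let $s_0$ be the least positive integer with
\[
s_0(s_0+1)\ge\frac{2N}{\lfloor N/K\rfloor}-K-1 .
\]
Then, for all real $t\in[s_0-1,K]$,
\[
\oR^*(tN)=K-t+r_K(t).
\]
This range includes $\sqrt{3K}\le t\le K$. If $K$ divides $N$, it includes $\sqrt K\le t\le K$.
\end{thm}

The proof uses the following lemma. Its right side is the line that appears in \cite[Theorem 4]{yma2}, and combining many demands by submodularity is the approach of \cite{gr,yma2}. The new point is that $R_2$ controls how much the caches can gain from coding across files.

\begin{lem}\label{l:grid}
Let $K_2=1$, $1\le s\le n\le\min\{N,K\}$ and $q=\lfloor N/n\rfloor$. For an achievable tuple with global memory at most $\mu KN$, put $\Delta=R_2-1+\mu$. Then $\Delta\ge0$ and
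\begin{equation}\label{e:grid}
R_1+\frac{n(2N/q-n-1)}{s(s+1)}\,\Delta\ \ge\ \frac{2n+1-s}{s+1}-\frac{n(n+1)}{s(s+1)}\,\mu .
\end{equation}
\end{lem}

\begin{proof}
Let $C_k=(\Lambda_k,Z_k)$, so that $H(C_k)\le\mu N$. User $k$ can decode any file from $Z_k$ and a message of rate $R_2$. Hence $I(C_k;W_f)\ge1-R_2=\mu-\Delta$ for every $f$. The files are independent, so for $0\le a\le N$,
\begin{equation}\label{e:tail}
H(C_k\mid W_{>a})\le\mu N-(N-a)(\mu-\Delta)=a\mu+(N-a)\Delta .
\end{equation}
Taking $a=0$ gives $\Delta\ge0$.

For $p\in[n]$, let block $W^{(p)}$ consist of the files $(p-1)q+1,\dots,pq$. In round $i\in[s]$, use $q$ demands under which each user $k\in\{i,\dots,n\}$ requests all the files of block $k-i+1$. Let $X^i$ collect the server messages of rounds $1,\dots,i$, so that $H(X^i)\le iqR_1$.

Let $i\le\min\{s,k\}$ and $p=k-i+1$. Since $(X^i,C_k)$ determines $W^{(p)}$,
\begin{align*}
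H(W^{(p)}\mid X^i,W_{>pq})&=I(W^{(p)};C_k\mid X^i,W_{>pq})\\
&\le H(C_k\mid X^{i-1},W_{>(k-i+1)q})-H(C_k\mid X^i,W_{>(k-i)q}).
\end{align*}
Sum over all such pairs $(i,k)$. For fixed $k$, the right sides telescope to at most $H(C_k\mid W_{>kq})$. For fixed $i$, the left sides add up to
\[
H(W^{(1)},\dots,W^{(n-i+1)}\mid X^i,W_{>(n-i+1)q})\ge q(n-i+1)-iqR_1 .
\]
Using \eqref{e:tail} and dividing by $q$, we obtain
\[
\sum_{i=1}^s(n-i+1-iR_1)\le\sum_{k=1}^n\big(k\mu+(N/q-k)\Delta\big),
\]
which is \eqref{e:grid}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:exact}}]
Scheme A attains the stated value. Put $q=\lfloor N/K\rfloor$. Then $2N/q-K-1\le3K-3$, and this quantity equals $K-1$ when $K$ divides $N$. This gives $s_0\le K$ and the last two claims.

Choose an integer $s\in[s_0,K]$ with $s-1\le t\le s$, and apply Lemma~\ref{l:grid} with $n=K$. The right side of \eqref{e:grid} is $r_K(t)$, and the coefficient of $\Delta$ is at most $K$. Therefore
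\[
\oR=R_1+K\Delta+K-t\ge r_K(t)+K-t. \qedhere
\]
\end{proof}

\begin{example}
For $N=K=3$, we have $s_0=1$, so Theorem~\ref{t:exact} gives the entire tradeoff. The single-layer tradeoff for these parameters is still open for nonlinear codes \cite{cx,tun}. For $N=K=100$, the theorem covers $9\le t\le100$.
\end{example}

\section{Comparison with the PRR scheme}\label{s:prr}

For $N\le K$, the purely coded point of the PRR scheme has $\oM=1$, $R_1=N-N/K$ and $R_2=K_2$. Demands that omit some file can be served uncoded within these rates. For $K_2=1$, we can decide when this point is optimal.

\begin{thm}\label{t:prr}
Let $K_2=1$, $N\le K$ and $0\le\oM\le1$. Then
\[
\oR^*(\oM)=K+N-\max\Big\{\frac NK,\ \frac1N+\frac{N+1}{2K}\Big\}\,\oM .
\]
In particular, the coded point of the PRR scheme is optimal if and only if $K\le\binom N2$.
\end{thm}

\begin{proof}
At zero memory, $(R_1,R_2)=(N,1)$ is achievable. Memory sharing with the PRR point gives the slope $N/K$.

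For the other slope, use Scheme A at $t=1$ with the delivery of \cite{yma1}. This delivery has rate at most $N-\binom{N+1}2/K$, and every MN message that it omits is an XOR of transmitted messages. The mirrors can therefore rebuild the omitted messages, and $R_2=1-1/K$.

For the converse, Lemma~\ref{l:grid} with $n=N$ and $s=1$ gives
\begin{equation}\label{e:first}
R_1+\binom N2\Delta\ge N-\binom{N+1}2\mu .
\end{equation}
Recall that $\oR=R_1+K\Delta+K-K\mu$ and $\mu=\oM/(KN)$. If $K\ge\binom N2$, then \eqref{e:first} gives the bound with the second slope, which is the larger one.

If $K<\binom N2$, combine \eqref{e:first}, with weight $K/\binom N2$, and the cut-set bound $R_1\ge N-N^2\mu$, with the remaining weight. This gives $R_1+K\Delta\ge N-N^2\mu+K\mu$, which is the bound with the first slope.
\end{proof}

\section{Conclusion}\label{s:end}

We proved converses for the composite rate that hold for nonlinear codes and match simple schemes. They are asymptotically tight in two memory ranges for every fixed $K_2$. For $K_2=1$ and $N\ge K$, they are exact outside a fraction $\sqrt{3/K}$ of the memory range.

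Three limitations remain. Theorem~\ref{t:small} does not cover mirrors that hold a constant share of the memory, and by Note~\ref{n:barrier} that case contains the single-layer problem. For $K_2\ge2$, we do not determine $\oR^*$ for $t$ between order $K^{2/3}$ and $K-K_1$. Finally, the constants in Appendix A are large, so Theorems~\ref{t:small}--\ref{t:comp} say little about small networks.

\section*{Appendix A}

\subsection{The main lemma}

Theorems~\ref{t:small} and~\ref{t:large} both follow from Lemma~\ref{l:core}. All random variables in it are finite, and entropies may be measured in any fixed unit.

There are $n$ receivers. Receiver $i$ makes a request $p_i$ from a finite set $\mathcal P$, and $\bp=(p_1,\dots,p_n)$. The following are functions of a random variable $W$:
\begin{itemize}
\item a common variable $V_0$, and a cache $C_i$ for each receiver;
\item a variable $T_{i,p}$ for each receiver $i$ and request $p$;
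\item a broadcast $X_\bp$ for each $\bp$, and messages $Y_{i,\bp}$ that are functions of $(X_\bp,V_0)$.
\end{itemize}
Entropies are computed for fixed requests, and $\E$ averages over uniform independent requests.

\begin{lem}\label{l:core}
For every $\epsilon\in(0,1)$ there are $\delta>0$ and $\tau>0$ with the following property. Let $0<c\le1-\epsilon$, let $B,\Omega>0$, and let $n\ge\tau B/c$. Suppose that for every $i$:
\begin{enumerate}[label=(H\arabic*)]
\item $H(C_i)\le c\,\Omega$;
\item $H(V_0)+nH(Y_{i,\bp})\le\delta\Omega$ for every $\bp$;
\item $\E H(T_{i,p_i}\mid C_i)\le B$ and $\E H(Y_{i,\bp}\mid C_i,T_{i,p_i})\le\delta$;
\item for any fixed requests of the other receivers, and any $Q$ whose joint law with $W$ does not depend on $p_i$,
\[
\E_{p_i}H(Y_{i,\bp}\mid Q)\ge1-c-\delta-I(Q;W\mid C_i)/\Omega .
\]
\end{enumerate}
Then $\E H(X_\bp)\ge(1-\epsilon)(1-c)/c$.
\end{lem}

The proof reveals the library in stages, starting with its most heavily cached part. At each stage, we bound how many receivers a bit of the broadcast can serve.

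The stages are an entropic analogue of the principal partition of a submodular function \cite{fuj}. The functional that defines them is of the type used in the study of hypercontractivity \cite{agkn}. Step 4 uses the copy construction of Zhang and Yeung \cite{zy}.

\begin{proof}
We first define closures. Let $\lambda\ge0$, let $D_1,\dots,D_n$ be functions of $W$, and let $V$ be jointly distributed with $W$. A \emph{$\lambda$-closure of $V$ for $(D_i)$} is a variable $G=(V,U)$ that maximizes
\[
\frac1n\sum_iI(G;D_i)-\lambda I(G;W)
\]
over all conditional laws of $U$ given $(V,W)$. Up to a constant, this objective is the average over $u$ of a continuous function of $P_{V,W\mid U=u}$. Carath\'eodory's theorem therefore bounds the alphabet of $U$, and a maximizer exists by compactness. Comparing $G$ with $V$, and with $(G,U')$, gives
\begin{align}
\frac1n\sum_iI(G;D_i\mid V)&\ge\lambda I(G;W\mid V),\label{e:c1}\\
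\frac1n\sum_iI(U';D_i\mid G)&\le\lambda I(U';W\mid G)\quad\text{for every }U'.\label{e:c2}
\end{align}

Choose the constants
\[
J=\lceil8/\epsilon\rceil,\qquad\delta=\frac{\epsilon^2}{2J+12},\qquad A=J\epsilon^{-4},\qquad\tau=A^J/\delta .
\]
Put $\gamma=1-c\ge\epsilon$, $\nu=c/\gamma$ and $\bar\nu=2\nu+\nu^2$. Then $\bar\nu\ge2c$ and $1+\bar\nu=\gamma^{-2}$. For $0\le j\le J$, put
\[
\nu_j=\bar\nu\,(1-j/J),\qquad\lambda_j=\frac{\nu_j}{1+\nu_j}.
\]

\noindent\textbf{Step 1: A chain that does not depend on the requests.}
For $j=1,\dots,J-1$, let $V_j$ be a $\lambda_j$-closure of $V_{j-1}$ for $(C_i)$. Define
\[
b_j=\frac1{n\Omega}\sum_iI(V_j;C_i),\qquad h_j=\frac1{n\Omega}\sum_iI(V_j;W\mid C_i).
\]
Both sequences are nondecreasing, and $b_j+h_j=I(V_j;W)/\Omega$. Hence \eqref{e:c1} reads $b_j-b_{j-1}\ge\nu_j(h_j-h_{j-1})$. Summing over $j$ and using (H1) gives
\begin{equation}\label{e:mem}
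\frac1J\sum_{j=1}^{J-1}(h_j-h_0)\le\frac c{\bar\nu}.
\end{equation}

\noindent\textbf{Step 2: A nearby chain that depends on two candidate requests.}
For each $i$, draw two independent uniform requests $p_i^0,p_i^1$. Independently, draw a uniform $e\in\{0,1\}^n$, and put $\bp(e)=(p_i^{e_i})_i$. This vector is uniform on $\mathcal P^n$. From now on, $\E$ averages over the candidates and $e$.

For fixed candidates, let $C_i'=(C_i,T_{i,p_i^0},T_{i,p_i^1})$. Put $G_0=V_0$. For $j=1,\dots,J-1$, let $G_j$ be a $\lambda_{j-1}$-closure of $(G_{j-1},V_j)$ for $(C_i')$. Finally, put $G_J=(G_{J-1},W)$. These variables do not depend on $e$.

Generate each closure from $W$ and the variable that it extends, using fresh randomness. Then $G_{j-1}$ and $V_j$ are independent given $(W,V_{j-1})$, so
\[
I(G_{j-1};W\mid V_j)\le I(G_{j-1};W\mid V_{j-1}).
\]
Let $u_j=\E I(G_j;W\mid V_j)$, so that $u_0=0$. For $1\le j\le J-1$,
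\begin{align*}
\lambda_{j-1}(u_j-u_{j-1})&\le\lambda_{j-1}\,\E I(G_j;W\mid G_{j-1},V_j)\\
&\le\frac1n\sum_i\E I(G_j;C_i'\mid G_{j-1},V_j)\\
&\le\frac1n\sum_i\E I(G_j;C_i\mid V_j)+2B\\
&\le\lambda_ju_j+2B .
\end{align*}
The second line is \eqref{e:c1} for $G_j$. The third uses that $G_j$ contains $G_{j-1}$, and that $\E H(C_i'\mid C_i)\le2B$ by (H3). The fourth is \eqref{e:c2} for $V_j$.

We have $\lambda_{j-1}-\lambda_j\ge\bar\nu\gamma^4/J$ and $\lambda_{j-1}\le\bar\nu$. It follows that $u_j\le A(u_{j-1}+B/c)$, and hence
\begin{equation}\label{e:u}
u_j\le A^JB/c\le\delta n\qquad(1\le j\le J-1).
\end{equation}

\noindent\textbf{Step 3: The messages remain uncertain.}
Define
\[
y_j=\frac1n\sum_i\E H(Y_{i,\bp(e)}\mid G_j),
\]
so that $y_J=0$. Let $e^{(i)}$ be $e$ with coordinate $i$ flipped, and let $\tilde Y_i=Y_{i,\bp(e^{(i)})}$. The vector $e^{(i)}$ is uniform, and $G_j$ does not depend on $e$. So for $1\le j\le J-1$,
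\[
ny_j=\sum_i\E H(\tilde Y_i\mid G_j)\ge\E H(\tilde Y_1,\dots,\tilde Y_n\mid G_j)\ge\sum_i\E H(\tilde Y_i\mid Q_i)-u_j,
\]
where $Q_i=(V_j,\tilde Y_1,\dots,\tilde Y_{i-1})$.

In $\tilde Y_i$, receiver $i$ requests $p_i^{1-e_i}$. This candidate is not used in any earlier $\tilde Y_{i'}$, nor in $V_j$. We may therefore fix $e$ and all other candidates, and apply (H4) with $Q=Q_i$. Moreover,
\[
I(Q_i;W\mid C_i)\le I(V_j;W\mid C_i)+n\max_{i',\bp}H(Y_{i',\bp}).
\]
Using $h_0\le H(V_0)/\Omega$, (H2) and \eqref{e:u}, we obtain
\begin{equation}\label{e:y}
y_j\ge\gamma-(h_j-h_0)-3\delta\qquad(1\le j\le J-1).
\end{equation}

\noindent\textbf{Step 4: Revealing the messages reveals the broadcast.}
Fix the candidates, $e$, and $j\in[J-1]$. Write $X=X_{\bp(e)}$ and $Y_i=Y_{i,\bp(e)}$. Draw $U$ from the conditional law of $G_{j+1}$ given $(X,G_j)$, independently of $W$ given $(X,G_j)$. Then
\[
I(U;W\mid G_j)=I(U;X\mid G_j)=I(G_{j+1};X\mid G_j).
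\]
Since $G_j$ contains $V_0$, each $Y_i$ is a function of $(X,G_j)$. Therefore
\[
I(G_{j+1};Y_i\mid G_j)=I(U;Y_i\mid G_j)\le I(U;C_i'\mid G_j)+H(Y_i\mid C_i').
\]
Average over $i$, apply \eqref{e:c2} for $G_j$, and take expectations using (H3). With $\rho_j=\E I(G_{j+1};X\mid G_j)$, this gives
\begin{equation}\label{e:step}
y_j-y_{j+1}-\delta\le\lambda_{j-1}\rho_j .
\end{equation}
By the chain rule, $\sum_{j=1}^{J-1}\rho_j\le\E H(X_\bp)$.

\noindent\textbf{Step 5: Summation.}
Let
\[
\omega_j=\frac{\bar\nu-\nu_{j-1}}{\nu^2}=\frac{\bar\nu}{\nu^2}\cdot\frac{j-1}J\ge0 .
\]
The inequality $\omega_j\lambda_{j-1}\le1$ holds because it is equivalent to $(\nu_{j-1}-\nu)^2\ge0$. Multiply \eqref{e:step} by $\omega_j$, sum by parts, and apply \eqref{e:y} and \eqref{e:mem}:
\begin{align*}
\E H(X_\bp)&\ge\frac{\bar\nu}{\nu^2}\Big(\frac1J\sum_{j=2}^{J-1}y_j-\frac{J\delta}2\Big)\\
&\ge\frac{\bar\nu\gamma-c}{\nu^2}-\frac{\bar\nu}{\nu^2}\Big(\frac{2\gamma}J+3\delta+\frac{J\delta}2\Big).
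\end{align*}
Here $(\bar\nu\gamma-c)/\nu^2=\gamma/c$ and $\bar\nu/\nu^2=(2-c)/c\le2/c$. Thus
\[
c\,\E H(X_\bp)\ge\gamma-\frac{4\gamma}J-(J+6)\delta\ge(1-\epsilon)\gamma. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:small}}

\begin{proof}
Fix $\epsilon\in(0,1)$, and take $\delta,\tau$ from Lemma~\ref{l:core}. Measure entropy in units of $K_2F$ bits, and put
\[
c=t/K_1,\qquad\Omega=N/K_2,\qquad B=1,\qquad n=\lceil\tau/c\rceil .
\]
Far enough along the sequence, $c\le1-\epsilon$ and $t\ge\tau$, so $n\le K_1$. Also $K\le\oM\le K_1N$, so $K_2\le N$.

The receivers are the first $n$ sets $S_i$. Let $\mathcal P$ be the family of $K_2$-subsets of $[N]$. Under $\bp$, the users in $S_i$ request the files of $p_i$ in increasing order, and all other users request file $1$. Let $X_\bp$ and $Y_{i,\bp}$ be the resulting messages. Put
\[
V_0=(\Lambda_1,\dots,\Lambda_n),\qquad C_i=(Z_k)_{k\in S_i},\qquad T_{i,p}=(W_f)_{f\in p}.
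\]

Condition (H1) holds because $H(C_i)\le M_2\le\oM/K=c\,\Omega$. Condition (H2) holds eventually, because
\[
\frac{H(V_0)+nH(Y_{i,\bp})}{\Omega}\le\frac{n(M_1+R_2)}N\le(\tau+1)\frac{K_1M_1+K_1R_2}{\oM}\to0 .
\]

Han's inequality \cite[Theorem 17.6.1]{ct} states that the average entropy of a uniform $K_2$-subset of $N$ variables is at least $K_2/N$ times their joint entropy. Applied conditionally on $(C_i,Q)$, it gives
\begin{equation}\label{e:han}
\E_pH(T_{i,p}\mid C_i,Q)\ge\frac{H(W\mid C_i,Q)}\Omega\ge1-c-\frac{I(Q;W\mid C_i)}\Omega .
\end{equation}
The pair $(Y_{i,\bp},C_i)$ determines $T_{i,p_i}$. Hence $H(Y_{i,\bp}\mid Q)\ge H(T_{i,p_i}\mid C_i,Q)$, and (H4) follows. The same fact and \eqref{e:han}, with $Q$ constant, give
\[
\E H(Y_{i,\bp}\mid C_i,T_{i,p_i})=\E H(Y_{i,\bp}\mid C_i)-\E H(T_{i,p_i}\mid C_i)\le\frac{R_2}{K_2}-1+c .
\]
This is eventually below $\delta$. Since $H(T_{i,p})=1$, condition (H3) holds.

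Lemma~\ref{l:core} now gives $R_1/K_2\ge(1-\epsilon)(1-c)/c$, that is, $R_1\ge(1-\epsilon)(1-c)K/t$. The bound follows because $c\to0$ and $\epsilon$ is arbitrary. Scheme A attains it by \eqref{e:A1}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:large}}

Here the relevant cache is the information shared by all users of a mirror. For nonlinear codes, no random variable need represent it. We build a substitute from the mirror's own messages.

\begin{proof}
Let $c_0=1-K_2(1-\mu)\in(0,1)$. Fix $c\in(c_0,1)$ and $0<\epsilon\le1-c$, and take $\delta,\tau$ from Lemma~\ref{l:core}. Put
\[
B=\frac{4K_2}{c-c_0},\qquad n=\lceil\tau B/c\rceil,\qquad\Omega=\lceil\max\{B,n/\delta\}\rceil .
\]
These numbers stay fixed along the sequence, and eventually $n\le K_1$.

\noindent\textbf{Reduction to $\Omega$ blocks.}
Form disjoint blocks $W^{(1)},\dots,W^{(\Omega)}$ of $q=\lfloor N/\Omega\rfloor$ files each. Serve a demand for blocks by $q$ demands for files, and measure entropy in units of $qF$ bits. The server and mirror messages then have entropies at most $R_1$ and $R_2$. Since $q\to\infty$,
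\[
H(W)=\Omega+o(1),\qquad H(Z_k)\le\mu\Omega+o(1),\qquad H(\Lambda_i)=o(1).
\]
We have $\sum_pH(W^{(p)}\mid Z_k)\ge(1-\mu)\Omega-o(1)$, and each term is at most $R_2=1-\mu+o(1)$. So every term equals $1-\mu+o(1)$. Consequently, whenever user $k$ requests block $p$, the message $Y$ of its mirror satisfies
\begin{equation}\label{e:loc}
H(Y\mid Z_k,W^{(p)})=H(Y\mid Z_k)-H(W^{(p)}\mid Z_k)=o(1).
\end{equation}

\noindent\textbf{The variables of Lemma~\ref{l:core}.}
Let $\mathcal P=[\Omega]$. For $\bp\in\mathcal P^n$ and $\ell\in[K_2]$, consider the following demand. The $\ell$th user of mirror $i\le n$ requests block $p_i$, and all other users request block $1$. Let $Y^\ell_{i,\bp}$ be the message of mirror $i$.

Let $X_\bp$ collect the server messages for these $K_2$ demands, so that $H(X_\bp)\le K_2R_1$. Put
\[
V_0=(\Lambda_1,\dots,\Lambda_n),\qquad Y_{i,\bp}=(Y^\ell_{i,\bp})_{\ell\in[K_2]},\qquad T_{i,p}=(Y_{i,\bp})_{\bp:\,p_i=p}.
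\]
Since $H(Y_{i,\bp})\le K_2R_2\to1-c_0<1$ and $H(V_0)=o(1)$, condition (H2) holds eventually.

To define $C_i$, start with $P=\{1\}$. While some $p$ has $H(T_{i,p}\mid(T_{i,p'})_{p'\in P})>B$, add it to $P$. Let $C_i=(T_{i,p})_{p\in P}$ for the final set $P$. Each addition raises the entropy by more than $B$, so eventually
\[
|P|\le1+H(W)/B\le3\Omega/B .
\]
Condition (H3) holds by construction, since $Y_{i,\bp}$ is part of $T_{i,p_i}$.

\noindent\textbf{Conditions (H1) and (H4).}
Fix $i$ and the requests of the other receivers. Let $\bY^\ell=(Y^\ell_{i,\bp})_{p_i\in[\Omega]}$ and $\bY=(\bY^1,\dots,\bY^{K_2})$. Let $D_\ell$ consist of the cache of the $\ell$th user of mirror $i$, together with the blocks indexed by $P$.

The tuple $(C_i,\bY^1,\dots,\bY^{\ell-1})$ consists of a bounded number of mirror messages. In each of them, the $\ell$th user requests a block in $P$. By \eqref{e:loc}, this tuple has entropy $o(1)$ given $D_\ell$. On the other hand, $(\bY^\ell,D_\ell)$ determines all $\Omega$ blocks. Thus
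\[
H(\bY^\ell\mid C_i,\bY^1,\dots,\bY^{\ell-1})\ge H(\bY^\ell\mid D_\ell)-o(1)\ge(1-\mu)\Omega-|P|-o(1).
\]
Sum over $\ell$, and use $K_2|P|\le\frac34(c-c_0)\Omega$. This gives
\[
H(\bY\mid C_i)\ge(1-c)\Omega+\tfrac14(c-c_0)\Omega-o(1).
\]
So eventually $H(C_i)\le H(W)-H(\bY\mid C_i)\le c\,\Omega$, which is (H1). For every $Q$, we also have
\[
\sum_{p_i\in[\Omega]}H(Y_{i,\bp}\mid Q)\ge H(\bY\mid C_i,Q)\ge(1-c)\Omega-I(Q;W\mid C_i),
\]
which gives (H4).

Lemma~\ref{l:core} yields $\liminf K_2R_1\ge(1-\epsilon)(1-c)/c$. Letting $\epsilon\to0$ and $c\to c_0$ gives $\liminf R_1\ge(1-\mu)/c_0$. Scheme B attains this by \eqref{e:B}, because $r_{K_1}(c_0K_1)\to(1-c_0)/c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:comp}}

\begin{proof}
(a) Put $L=K-\frac{K_2+1}2t$. The hypotheses give
\[
t\to\infty,\qquad N\to\infty,\qquad t/N=t^2/\oM=o(t^2/K),\qquad t^2/K=o(K/t).
\]
By \eqref{e:A1} and \eqref{e:A2}, Scheme A has $\oR\le L+(1+o(1))K/t$.

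For the converse, number the users of one mirror $1,\dots,K_2$. By \cite[Lemma 2]{yma2}, any message that serves them has rate at least
\[
\sum_{\ell=1}^{K_2}H(W_{d_\ell}\mid Z_1,\dots,Z_\ell,W_{d_1},\dots,W_{d_{\ell-1}}).
\]
On average over distinct requests, the $\ell$th term is at least $1-\ell M_2/(N-\ell+1)$. Let $\beta=K_1M_1/\oM$, so that $KM_2\le(1-\beta)tN$. Then
\begin{equation}\label{e:second}
K_1R_2\ge K-\frac{K_2+1}2\cdot\frac{KM_2}{N-K_2+1}\ge L+\frac{K_2+1}2\,\beta t-o(K/t).
\end{equation}

It suffices to consider tuples with $\oR\le L+2K/t$. These satisfy $R_2\le(1+2/t)K_2$. By \eqref{e:second}, they also satisfy $\beta=O(K/t^2)$. Thus $\beta\to0$ if $t/\sqrt K\to\infty$, and $\beta=0$ if $M_1=0$. In either case, Theorem~\ref{t:small} gives $R_1\ge(1-o(1))K/t$. Adding \eqref{e:second} proves the claim.

(b) Scheme B gives the upper bound, so an optimal tuple has $R_2\le1-\mu+O(1/K_1)$. The cut-set bound and the memory constraint give
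\[
R_2\ge1-\frac{M_2}N\ge1-\mu+\frac{M_1}{K_2N}.
\]
Hence $M_1/N\to0$, $M_2/N\to\mu$ and $R_2\to1-\mu$. Theorem~\ref{t:large} bounds $R_1$ from below, and adding $K_1R_2\ge K_1(1-\mu)$ completes the proof.
\end{proof}

\end{document}
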